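# Integrality Gaps of Multi-Commodity Flow Formulations of the (Metric) Sequential Ordering Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Letchford & Salazar strengthened a *multi-commodity flow* (MCF) formulation of the *sequential ordering problem* (SOP) with two families of equations, called *precedence-dipath* and *incomparable pair* equations. We ask what these equations guarantee when the costs are non-negative and obey the triangle inequality. Let $w$ be the width of the precedence order, ignoring nodes that have no genuine precedences. We show that, with the precedence-dipath equations, the integrality gap is $O(w^3)$, even for asymmetric costs and however large the number $n$ of nodes. It is also $O(w\log(w+1)\log^2 n)$. Both bounds come with polynomial-time rounding algorithms, the second one randomised. On the other hand, the gap can be arbitrarily close to $w$ when both families are present. With the incomparable pair equations alone, it is unbounded already for $w=1$.

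**Keywords:** sequential ordering, multi-commodity flows, integrality gap, approximation algorithms, partial orders.

## 1 Introduction

In the *sequential ordering problem* (SOP), due to Escudero [14], we have a node set $V=\{1,\dots,n\}$, a cost $c(u,v)$ for each ordered pair of nodes, and a partial order $\preceq$ on $V$ with least element $1$ and greatest element $n$. A *tour* is a Hamiltonian dipath that visits $u$ before $v$ whenever $u\prec v$. We seek a tour of minimum cost.

The starting point of this paper is the work of Letchford & Salazar [19], who gave four *multi-commodity flow* (MCF) formulations of the SOP. The two strongest arise as follows:

- MCF3 is obtained from the simpler formulation MCF2 by adding *precedence-dipath* (PD) equations.
- MCF4 is obtained from MCF3 by adding *incomparable pair* (IP) equations.

In their experiments, either family closed much of the gap left by MCF2, and the gaps were smallest when there were many precedences. This suggests a question. *Does either family give a gap that is bounded in terms of the freedom left by the precedences, regardless of the size of the instance?*

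We measure this freedom as follows. A node other than $1$ and $n$ is *free* if it is comparable to no other node except $1$ and $n$. The *width* $w$ is the largest number of pairwise incomparable nodes that are not free. Throughout, the costs are assumed to be *metric*: they are non-negative, satisfy $c(v,v)=0$ and obey the triangle inequality. They need not be symmetric.

The answer is positive for the PD equations and negative for the IP equations. Let $L$ be the value of the continuous relaxation of MCF3. Our main result is that a tour of cost $O(w^3)L$ can be found in polynomial time. We know of no earlier polynomial-time algorithm for the asymmetric metric SOP whose ratio depends on $w$ alone. A second, randomised algorithm has expected cost $O(w\log(w+1)\log^2n)L$. This is best possible up to the logarithmic factors, even if MCF3 is replaced with MCF4.

The rest of the paper is organised as follows. Section 2 reviews the literature. Section 3 reformulates MCF3 and deals with symmetric costs, and Section 4 develops two tools for asymmetric costs. The two algorithms are given in Section 5, and the lower bounds in Section 6. Section 7 concludes.

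Our notation is as follows. The set of free nodes is $F$, and $V^\circ=V\setminus F$. We write $[p,q]$ for $\{v\in V:p\preceq v\preceq q\}$, and $B^-$ for the set of pairs $(p,q)$ such that $q$ covers $p$. As in [19], the arc set $A$ consists of $B^-$ and all ordered pairs of incomparable nodes. The arcs leaving and entering a set $S$ form $\delta^+(S)$ and $\delta^-(S)$. Flows are non-negative and may contain circulations. A sequence of distinct nodes is *feasible* if it obeys the precedences among its own nodes, and its cost is that of the corresponding dipath. A function $\theta$ is *monotone* if $u\preceq v$ implies $\theta(u)\le\theta(v)$. Finally, using Dilworth's theorem [12], we fix chains $C_1,\dots,C_w$ from $1$ to $n$ that cover $V^\circ$ and share only their end nodes. They can be found by bipartite matching.

## 2 Literature Review

We recall the formulations in Subsection 2.1, earlier algorithms in Subsection 2.2, and some auxiliary results in Subsection 2.3.

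### 2.1 The MCF formulations

The formulations in [19] build on one of Hernández & Salazar [17]. We need only their continuous relaxations. There is a vector $x\in\mathbb R_+^A$ with

$$x(\delta^+(i))=1\quad\forall i\ne n,\qquad x(\delta^-(i))=1\quad\forall i\ne1,\tag{1}$$

and the objective is $c^Tx$. For each $(p,q)\in B^-$ there is a unit flow $f^{pq}\le x$ from $p$ to $q$. In MCF2, one also requires

$$f^{pq}_{ij}=0\quad\text{if } i\prec p,\ j\preceq p,\ q\preceq i\text{ or }q\prec j.\tag{2}$$

The PD equations, which yield MCF3, are

$$\sum_{b\in D}f^b=x\quad\text{for each dipath } D\subseteq B^-\text{ from }1\text{ to }n.\tag{3}$$

The IP equations, which then yield MCF4, are

$$\sum_{b\in D_j}f^b(\delta^+(i))+\sum_{b\in D_i}f^b(\delta^+(j))=1,\tag{4}$$

where $i$ and $j$ are incomparable, and $D_i,D_j\subseteq B^-$ are dipaths from $1$ to $i$ and $j$. Polynomially many equations imply all of (3) and (4), so the relaxations can be solved in polynomial time [19]. By the *gap* of a formulation we mean the optimal tour cost divided by the value of the relaxation.

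### 2.2 Exact and approximation algorithms

Colbourn & Pulleyblank [11] solve the SOP in polynomial time when the width of the whole order, free nodes included, is fixed. The exponent grows with that width, and Beisegel *et al.* [4] show that the problem is W[1]-hard for this parameter.

For symmetric metric costs, Charikar *et al.* [8] obtain hardness of approximation from the shortest common supersequence problem. They also give algorithms for special cases, some derived from $k$-server algorithms. When the precedences form $w$ unrelated chains, Armbruster *et al.* [3] achieve the ratio $w+1/2+e^{-w}$. For a single chain, see also [1, 5].

For asymmetric metric costs, Chekuri & Pál [9] give a logarithmic ratio for a single chain. When all nodes other than $1$ and $n$ are free, a constant ratio is known (Theorem 2 below).

### 2.3 Trees and paths

We will use three known results. In the first two, $x\in\mathbb R_+^A$ satisfies (1) and $x(\delta^-(S))\ge1$ for all non-empty $S\subseteq V\setminus\{1\}$.

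**Theorem 1 (Edmonds [13])** *There is a spanning arborescence rooted at node $1$ of cost at most $c^Tx$.*

**Theorem 2 (Köhne, Traub & Vygen [18], building on [20]; see also [21])** *A Hamiltonian dipath from $1$ to $n$ of cost $O(c^Tx)$, ignoring the precedences, can be found in polynomial time.*

**Theorem 3 (Gilbert & Moore [16])** *Given positive integers $n_1,\dots,n_k$ with sum $s$, one can construct in polynomial time a binary tree with $k$ leaves in which the $j$th leaf from the left has depth at most $\log_2(s/n_j)+2$.*

## 3 Cumulative Flows and Symmetric Costs

### 3.1 A reformulation of MCF3

It is convenient to have one flow per node, rather than one per precedence.

**Proposition 1** *Let $x\ge0$ satisfy (1). Then $(x,f)$ is feasible for the relaxation of MCF3 if and only if $f^{pq}=y^q-y^p$ for all $(p,q)\in B^-$, where $y^v$ is a unit flow from $1$ to $v$ for each $v\neq1$, and*

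$$y^1=0,\qquad y^n=x,\qquad y^u\le y^v\ \text{ whenever } u\preceq v.\tag{5}$$

**Proof.** Given $f$, let $y^v$ be the sum of the $f^b$ along a dipath in $B^-$ from $1$ to $v$. Appending a fixed dipath from $v$ to $n$ and using (3), we see that the choice of dipath is immaterial. This gives (5).

Conversely, given $y$, only (2) needs checking. If $u\prec v$, then $y^v-y^u\le x$ is a unit flow from $u$ to $v$. By (1), it equals $x$ on $\delta^+(u)\cup\delta^-(v)$. So $y^u=0$ and $y^v=x$ on these arcs. Applying this to the pair $(i,p)$ or $(1,j)$ gives $y^p_{ij}=x_{ij}$ in the first two cases of (2). Applying it to $(i,n)$ or $(q,j)$ gives $y^q_{ij}=0$ in the other two. In each case, $f^{pq}_{ij}=0$. □

In these variables, the IP equations read

$$y^j(\delta^+(i))+y^i(\delta^+(j))=1.\tag{6}$$

Until Section 6, we fix an optimal solution to the relaxation of MCF3. Since $y^v\le x$ for all $v$, Theorems 1 and 2 apply to it. Define $\tau(v)=c^Ty^v$, so that $\tau(1)=0$ and $\tau(n)=L$. Decomposing $y^v-y^u$ into dipaths and cycles gives

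$$c(u,v)\le\tau(v)-\tau(u)\quad\text{whenever }u\preceq v.\tag{7}$$

### 3.2 A greedy sequence

For $u\in V^\circ\setminus\{n\}$, let $u^+$ be the next node on the chain of $u$. (For $u=1$, use $C_1$.) Every monotone function $\theta$ satisfies

$$\sum_{u\in V^\circ\setminus\{n\}}\big(\theta(u^+)-\theta(u)\big)\le w\big(\theta(n)-\theta(1)\big).\tag{8}$$

**Lemma 1** *Let $\sqsubseteq$ be a partial order on $V^\circ$ that extends $\preceq$. One can find in polynomial time a linear extension of $\sqsubseteq$ in which $v\sqsubseteq u^+$ whenever $v$ immediately follows $u$.*

**Proof.** Start at node $1$. If the current node is $u\ne n$, then $u^+$ is still unvisited. Move to a $\sqsubseteq$-minimal node among the unvisited nodes $v\sqsubseteq u^+$. This node is minimal among all unvisited nodes. □

This is already enough for symmetric costs.

**Proposition 2** *If the costs are symmetric, one can find in polynomial time a tour of cost at most $(2w+1)L$, or at most $(2w-1)L$ if $F=\emptyset$.*

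**Proof.** Apply Lemma 1 to $\preceq$. If $v$ immediately follows $u$, then symmetry and (7) give

$$c(u,v)\le c(u,u^+)+c(v,u^+)\le2\big(\tau(u^+)-\tau(u)\big)-\big(\tau(v)-\tau(u)\big).$$

By (8), the total is at most $2wL-L$. The free nodes can be visited first, at an extra cost of at most $2L$, by doubling the tree in Theorem 1 and taking shortcuts. □

We include Proposition 2 mainly for comparison. Its accounting resembles that of Borodin *et al.* [6] for metrical task systems, and the ratio in [3] is better for unrelated chains. Note that the proof travels backwards from $u^+$ to $v$. With asymmetric costs, this can be arbitrarily expensive.

## 4 Two Tools for Asymmetric Costs

### 4.1 Layerings

Our first tool identifies the places where travelling backwards is affordable. A *layering* of $[p,q]$ is an ordered partition into *layers* $U_1,U_2,\dots$, with weights $\omega_1,\omega_2,\dots\ge0$, such that the layer index is monotone and

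$$c(u,v)\le\omega_i+\dots+\omega_j\qquad\forall u\in U_i,\ v\in U_j,\ i\le j.\tag{9}$$

**Lemma 2** *Let $p\prec q$ and $\Delta=\tau(q)-\tau(p)$. One can find in polynomial time a layering of $[p,q]$ of total weight at most $28\Delta$.*

The first two steps of the proof adapt the narrow cut arguments of An *et al.* [2] and Friggstad *et al.* [15].

**Proof.** Let $g=y^q-y^p$, which is a unit flow from $p$ to $q$ of cost $\Delta$. For $u,v\in[p,q]$, let $\lambda(u,v)$ be the maximum flow value from $u$ to $v$ under the capacities $g$, with $\lambda(u,u)=\infty$. By (5), $\lambda(u,v)\ge1$ whenever $u\preceq v$.

*Step 1: ordering the nodes.* We claim that $\lambda(u,v)+\lambda(v,u)\ge1$. Suppose both terms are below $1$, and let $S\ni u$ and $T\ni v$ be the source sides of corresponding minimum cuts. Both sets must contain $q$ and miss $p$. Write $d(X)=g(\delta^+(X))+g(\delta^-(X))$. Then $d(S)=1+2\lambda(u,v)$ and $d(T)=1+2\lambda(v,u)$. The set $S\setminus T$ contains $u$ but neither $p$ nor $q$, so $d(S\setminus T)\ge2$. Likewise, $d(T\setminus S)\ge2$. The claim follows from $d(S)+d(T)\ge d(S\setminus T)+d(T\setminus S)$.

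The relation $\lambda(u,v)\ge1/4$ is therefore total. It contains $\preceq$, and it is transitive because $\lambda(u,z)\ge\min\{\lambda(u,v),\lambda(v,z)\}$. Let $X_1,\dots,X_k$ be its equivalence classes, in order. If $u$ is in an earlier class than $v$, then $\lambda(v,u)<1/4$ and $\lambda(u,v)>3/4$.

*Step 2: travelling forwards.* For $i<k$, consider the sets $S\subseteq V$ with $S\cap[p,q]=X_1\cup\dots\cup X_i$. Let $S_i$ be an inclusion-minimal minimiser of $g(\delta^-(S))$ among them. The sink side of a minimum cut from a node of $X_{i+1}$ to a node of $X_i$ is such a set, so $g(\delta^-(S_i))<1/4$. By submodularity, $S_i\cap S_{i+1}$ is also a minimiser for $i$, so $S_i\subseteq S_{i+1}$. Put $S_0=\emptyset$ and $S_k=V$.

Let $\alpha_i$ be the largest cost $c(u,v)$ with $u\in X_i$ and $v\in X_{i+1}$, and put $\alpha_k=0$. Send $3/4$ of a unit along dipaths between a pair attaining $\alpha_i$. Any of these dipaths that leaves $S_{i+1}\setminus S_{i-1}$ must enter $S_{i-1}$ or re-enter $S_{i+1}$. So at least $1/4$ of a unit stays inside, and $\alpha_i$ is at most four times the cost of $g$ inside $S_{i+1}\setminus S_{i-1}$. Each arc lies inside at most two such sets. Hence $\sum_i\alpha_i\le8\Delta$.

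*Step 3: travelling backwards.* Choose $u_i,v_i\in X_i$ to maximise $c(u_i,v_i)$. Define

$$Y_0=0,\qquad Y_r=\min_{1\le l\le r}\{Y_{l-1}+c(u_r,v_l)\},\qquad \psi(z)=\max_{1\le r\le k}\{Y_r-c(u_r,z)\}\quad(z\in V).$$

The triangle inequality gives $\psi(a)-\psi(b)\le c(a,b)$. For $0<t<Y_k$, let $i$ be the least index with $Y_i>t$. Then $\psi(u_i)\ge Y_i>t$. Also $\psi(v_i)\le t$, since its $r$th term is at most $Y_r$ if $r<i$, and at most $Y_{i-1}$ otherwise. So at least $1/4$ of a unit of $g$ leaves $\{z:\psi(z)>t\}$. Integrating over $t$ gives

$$Y_k/4\le\sum_{(a,b)\in A}g_{ab}\max\{0,\psi(a)-\psi(b)\}\le\Delta.$$

The recursion thus splits $\{1,\dots,k\}$ into intervals $\{l,\dots,r\}$ whose values $\beta=c(u_r,v_l)$ sum to at most $4\Delta$.

Each interval gives a layer $X_l\cup\dots\cup X_r$. Put $\alpha=\alpha_l+\dots+\alpha_{r-1}$. Moving to a later class within the layer costs at most $\alpha$. Therefore $c(u_r,v_r)\le\beta+\alpha$ (go via $v_l$) and $c(u_l,v_l)\le\alpha+\beta$ (go via $u_r$). Every node of the layer can thus reach $u_r$, and be reached from $v_l$, at cost at most $\alpha+\beta$. So all costs within the layer are at most $2\alpha+3\beta$. Give the layer the weight $2\alpha+3\beta+\alpha_r$. Then (9) holds, and the total weight is at most $16\Delta+12\Delta$. □

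If $L=0$, then sorting any tour stably by a layering of $[1,n]$ gives a tour of cost zero. We assume from now on that $L>0$.

### 4.2 Merging two sequences

A *network* is a digraph with non-negative arc lengths, on $V$ and possibly some auxiliary nodes, in which every dipath from $u\in V$ to $v\in V$ has length at least $c(u,v)$. Its total length is denoted by $\|\cdot\|$. A union of networks with disjoint auxiliary nodes is a network. A sequence *fits* a network if each of its nodes can reach the next.

A layering of $[p,q]$ from Lemma 2 yields a network $G_{pq}$, as follows. For each layer $U_i$, create an auxiliary arc $(a_i,b_i)$ of length $\omega_i$. Add zero-length arcs $(b_i,a_{i+1})$, and zero-length arcs $(v,a_i)$ and $(b_i,v)$ for $v\in U_i$. Then $\|G_{pq}\|\le28(\tau(q)-\tau(p))$.

The next lemma concatenates sequences within strong components. A similar device appears in [18] and in Lemma 2.4 of [10].

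**Lemma 3** *Let $T'$ and $T''$ be disjoint sequences in $[p,q]$ whose concatenation is feasible. Suppose they fit networks $G'$ and $G''$, and let $G=G'\cup G''\cup G_{pq}$. One can find in polynomial time a feasible sequence $T$ of all their nodes that fits $G$ and has*

$$c(T)\le c(T')+c(T'')+3\|G\|.$$

**Proof.** On $[p,q]$, reachability in $G$ is a total preorder containing $\preceq$. Sort the concatenation stably by this preorder. The result $T$ is feasible and fits $G$.

Number the equivalence classes that meet $T$ consecutively. Each contributes a segment of $T'$ followed by a segment of $T''$. So $T$ has at most one new arc inside each class $i$, and at most one from class $i$ to class $i+1$. Label these $\{i\}$ and $\{i,i+1\}$, and replace each with a dipath in $G$. If two of the dipaths share an arc, then the start of each reaches the end of the other, and so their labels intersect. Thus each arc of $G$ is used at most three times. □

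As a first application, we dispose of the free nodes.

**Corollary 1** *A feasible sequence $T$ of $V^\circ$ can be turned in polynomial time into a tour of cost $O(c(T)+L)$.*

**Proof.** Let $T'$ be $T$ without node $n$. Let $T''$ be the dipath in Theorem 2, shortcut to $F\cup\{n\}$. Each sequence fits the network formed by its own arcs. Apply Lemma 3 with $[p,q]=[1,n]$. □

## 5 Two Rounding Algorithms

### 5.1 Placing the nodes along one chain

Let $C$ be one of the $w$ chains, with nodes $1=z_0\prec\dots\prec z_m=n$, and let $R=V^\circ\setminus C$. We call $(z_{k-1},z_k)$ the $k$th *leg*. The following proposition is the heart of the first algorithm.

**Proposition 3** *One can compute in polynomial time a monotone function $\phi$ on $V^\circ$, and numbers $\rho_1,\dots,\rho_m$ with sum $O(wL)$, such that:*

- *$\phi(z_k)=2k$ for $0\le k\le m$, and $c(z_{k-1},z_k)\le\rho_k$ for $1\le k\le m$;*
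- *each $v\in R$ has $\phi(v)=2k-1$ for some $k$ with $c(z_{k-1},v)\le\rho_k$ and $c(v,z_k)\le\rho_k$.*

The idea is to start from a coarse placement that is monotone, and to correct it with layerings at increasing scales. We describe the procedure first, and then analyse it in four lemmas.

**Slots.** Let $\varepsilon=L/n$. Give $z_k$ the coordinate $t_k$, where

$$t_0=\tfrac12,\qquad t_k=t_{k-1}+3+\big\lfloor(\tau(z_k)-\tau(z_{k-1}))/\varepsilon\big\rfloor.$$

Then $t_m-t_0\le4n$, and $\tau(z_j)-\tau(z_i)\le\varepsilon(t_j-t_i)$ for $i\le j$. A *slot* is an integer between $t_0$ and $t_m$. Each slot $s$ lies in one leg, whose end nodes we call $\mathrm{left}(s)$ and $\mathrm{right}(s)$.

For $v\in R$, let $l(v)$ and $r(v)$ be the coordinates of its last predecessor and first successor in $C$. Both functions are monotone. Let $I(v)$ be the open interval between them, and let $d(v)\ge3$ be its length. A *placement* is a monotone assignment of slots $s(v)\in I(v)$ to the nodes of $R$.

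Initially, let $s(v)$ be the unique integer in the closed middle third of $I(v)$ that is divisible by the highest power of two. This is a placement. Indeed, both ends of the middle third are monotone. So, if $u\preceq v$ and $s(u)>s(v)$, then both slots would lie in both middle thirds, contradicting uniqueness.

**Cells.** A *cell of level $h$* is a closed interval between consecutive multiples of $2^h$. Let $h(v)$ be the least $h$ with $2^h\ge d(v)$. A cell is *relevant* if, for some $v\in R$, it has level $h(v)$ and meets $I(v)$.

Consider a relevant cell $K$ of level $h$, with ends $a<b$. Let $p$ and $q$ be the first and last nodes of $C$ within distance $3\cdot2^h$ of $K$. Lemma 2 gives a layering of $[p,q]$ of total weight at most

$$W_h=196\,\varepsilon\,2^h.$$

Let $\ell_K$ denote its layer index. For $v\in R\cap[p,q]$, let $J_K(v)$ be the set of slots $s$ between $p$ and $q$ with

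$$\ell_K(\mathrm{left}(s))\le\ell_K(v)\le\ell_K(\mathrm{right}(s)).\tag{10}$$

Since $\ell_K$ is monotone, $J_K(v)$ is an interval of slots that meets $I(v)$, and both of its ends are monotone in $v$.

**The procedure.** Call $v\in R$ *active* for $K$ if one of the following holds:

- $a<s(v)<b$;
- $s(v)=a$ and $l(v)\ge a-2^h$;
- $s(v)=b$ and $r(v)\le b+2^h$.

To *process* $K$, slide each active node $v$ towards $J_K(v)$, stopping as soon as it is in $J_K(v)$ or is about to leave $K$. In other words, project $s(v)$ onto $J_K(v)$ and then onto $K$. We take the levels in increasing order. At each level, we go twice through the list of relevant cells, processing them one at a time.

**Lemma 4** *If $v$ is active for a cell $K$ of level $h$ when $K$ is processed, then $d(v)\le3\cdot2^h$. In particular, $v\in[p,q]$, and $J_K(v)$ is defined.*

**Proof.** Since the levels never decrease, it suffices to prove the bound the first time that $v$ is active. It is then at its initial slot. If $a<s(v)<b$, then the middle third of $I(v)$ contains neither $a$ nor $b$, and so it lies in $K$. If $s(v)=a$, then $d(v)/3\le a-l(v)\le2^h$. The case $s(v)=b$ is symmetric. The last statement holds because $s(v)\in I(v)\cap K$. □

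**Lemma 5** *Processing a cell turns a placement into a placement.*

**Proof.** Each node stays in $I(v)$, because $J_K(v)$ meets $I(v)$. Now let $u\preceq v$. If both are active, their order is kept, since projection onto an interval is non-decreasing in the point and in both ends of the interval.

Suppose that only $u$ is active. If $s(v)<b$, then necessarily $s(u)=s(v)=a$. But then $l(v)\ge l(u)\ge a-2^h$, and $v$ would be active. So $s(v)\ge b$, and $u$ cannot overtake $v$. The case in which only $v$ is active is symmetric. □

**Lemma 6** *After any level $h\ge h(v)$ is completed, the slot $s=s(v)$ satisfies $c(\mathrm{left}(s),v)\le W_h$ and $c(v,\mathrm{right}(s))\le W_h$.*

**Proof.** Call $v$ *enterable* if its current slot satisfies the first inequality in (10) for some cell for which $v$ has been active. Define *leavable* in the same way, using the second inequality. By (9), it suffices to show that $v$ has both properties.

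A move to the right keeps a leavable node leavable. It also makes the node enterable, since the node does not pass the first slot of $J_K(v)$. Moves to the left are symmetric. So, once $v$ has both properties, it keeps them.

Consider level $h(v)$. Every cell of this level that contains the current slot of $v$ is relevant, and $v$ is active for it. Thus $v$ is active at least once in the first pass. If it ever ends such a step in $J_K(v)$, we are done. Otherwise, each such step leaves it at an end $e$ of $K$, with $J_K(v)$ lying beyond $e$. Here $e$ is the only multiple of $2^{h(v)}$ in $I(v)$. So $v$ stays at $e$ throughout the second pass. The cell to the left of $e$ then has $J_K(v)$ to the right of $e$, which makes $v$ enterable. Likewise, the cell to the right of $e$ makes it leavable. □

**Lemma 7** *The relevant cells have total length $O(wn)$.*

**Proof.** It suffices to show that the nodes of $R$ on any one chain $C_i$ account for a length of $O(n)$. Along this chain, $l$ and $r$ are non-decreasing, and $l+r$ grows by at most $8n$. Split the nodes greedily into groups. A group that starts at $v_0$ continues for as long as $l+r$ has grown by at most $d(v_0)/2$. The values $d(v_0)$ then sum to at most $16n+4n$.

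Each $v$ in the group has $d(v_0)/2\le d(v)\le3d(v_0)/2$, and all the intervals $I(v)$ lie in one interval of length $3d(v_0)/2$. So the group makes only $O(1)$ cells relevant, each of length $O(d(v_0))$. □

**Proof of Proposition 3.** Put $\phi(v)=2k-1$ if the final slot of $v$ lies in leg $k$. Then $\phi$ is monotone by Lemma 5. Start with $\rho_k=c(z_{k-1},z_k)$. These values sum to at most $L$, by (7). For each relevant cell $K$, of level $h$ and with left end $a$, make two additions:

1. For each leg whose ends lie in layers $i<j$ of the layering for $K$, add $\omega_i+\dots+\omega_j$ to that leg.
2. For each of the points $a+i\,2^h/8$ ($i=0,\dots,8$) that is a slot, add $W_{h+2}$ to its leg.

The first addition counts each layer at most twice. So $K$ contributes $O(\varepsilon2^h)$, and $\sum_k\rho_k=O(wL)$ by Lemma 7.

It remains to bound the two costs for a node $v\in R$ with final slot $s$. There are three cases.

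First, suppose that the last move of $v$ was made for a cell $K$ and ended in $J_K(v)$. Say it was a move to the right, the other direction being symmetric. Then slot $s-1$ violates the second inequality in (10), while $s$ satisfies it. So $\mathrm{right}(s-1)=\mathrm{left}(s)$, and this node is in an earlier layer than $\mathrm{right}(s)$. By (9), the first addition covers both costs.

Second, suppose that the last move ended at an end of a cell of level $h$. By Lemma 4, $h(v)\le h+2$. By Lemma 6, both costs are at most $W_{h+2}$, and the second addition covers them.

Third, suppose that $v$ never moved. The middle third of $I(v)$ is longer than $2^{h(v)}/8$, so $s$ is a multiple of $2^{h(v)}/8$. It also lies in a relevant cell of level $h(v)$. Lemma 6 and the second addition again suffice. □

### 5.2 A bound in terms of the width alone

We now combine the placements along the $w$ chains.

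**Theorem 4** *For metric costs, a tour of cost $O(w^3)L$ can be found in polynomial time. In particular, MCF3 and MCF4 have gap $O(w^3)$.*

**Proof.** Apply Proposition 3 to each chain $C_i$, obtaining a function $\phi_i$. Using the numbers $\rho_k$ for that chain, define

$$\theta_i(v)=\sum_{j=1}^{\phi_i(v)}\rho_{\lceil j/2\rceil}.$$

Then $\theta_i(1)=0$ and $\theta_i(n)=O(wL)$. By travelling via the nodes of $C_i$, we see that

$$c(u,v)\le\theta_i(v)-\theta_i(u)\quad\text{whenever }\phi_i(u)<\phi_i(v).\tag{11}$$

Write $u\sqsubseteq v$ if $\phi_i(u)\le\phi_i(v)$ for all $i$. This relation extends $\preceq$. It is a partial order, because a node of $C_i$ shares its value of $\phi_i$ with no other node. Apply Lemma 1 to it.

Suppose that $v$ immediately follows $u$. Since $v\not\sqsubseteq u$ and $v\sqsubseteq u^+$, there is an $i$ with $\phi_i(u)<\phi_i(v)\le\phi_i(u^+)$. With $\theta=\theta_1+\dots+\theta_w$, inequality (11) gives

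$$c(u,v)\le\theta_i(u^+)-\theta_i(u)\le\theta(u^+)-\theta(u).$$

By (8), the sequence costs at most $w\,\theta(n)=O(w^3)L$. Now apply Corollary 1. □

We remark that the degree of the polynomial running time does not depend on $w$.

### 5.3 A nearly linear bound

When $w$ is large, it is better to decompose the order recursively. We use a random ordering, in the manner of Călinescu *et al.* [7].

**Theorem 5** *For metric costs, a randomised polynomial-time algorithm finds a tour of expected cost $O(w\log(w+1)\log^2n)L$. In particular, MCF3 and MCF4 have gap $O(w\log(w+1)\log^2n)$.*

**Proof.** Renumber the chains uniformly at random. Let $h^*=\lceil\log_2n\rceil$. For $h=1,\dots,h^*$, split the range of $\tau$, from $0$ to $L$, into $2^h$ equal intervals. This splits $V^\circ$ into *slabs*. The *$h$th key* of $v$ is the triple consisting of:

- the index of its slab;
- the least $i$ such that $C_i$ has a node $z\succeq v$ in that slab;
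- the greatest $j$ such that $C_j$ has a node $z\preceq v$ in that slab.

Each key is monotone with respect to the lexicographic order. Sort $V^\circ$ by the first key, then by the second, and so on, breaking the remaining ties by any linear extension. The resulting sequence is feasible.

A *piece of level $h$* is a maximal set of nodes that agree on their first $h$ keys. Such a piece lies in a set $[p,q]$ with $\tau(q)-\tau(p)\le L/2^h$. Indeed, take $p$ to be the first node of $C_j$ in the slab, and $q$ the last node of $C_i$ in it. (For $h=0$, take $[1,n]$.) The pieces of level $h^*+1$ are defined to be the single nodes.

Next, we count the pieces. Follow one chain through one slab. The sets of candidates for $i$ are nested and decreasing. When such a set shrinks from size $k$ to size $k'$, its least element changes with probability $(k-k')/k$. So the expected number of values taken by $i$ is at most $\eta=1+1/2+\dots+1/w$, and the same holds for $j$. The expected number of $h$th keys on a chain is therefore at most $2\eta2^h$. Since the keys are monotone along chains, the expected number of pieces of level $h\le h^*$ is at most $4w\eta2^h$.

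Join the sub-pieces of each piece, in order, by the tree in Theorem 3, taking the numbers $n_j$ to be their sizes. Together, these trees form one binary tree whose leaves are the nodes of $V^\circ$ in sorted order. Its depth is at most $\log_2n+2(h^*+1)=O(\log n)$.

Now merge sequences from the leaves upwards with Lemma 3. At each internal vertex, use a new copy of $G_{pq}$ for the piece to which the vertex belongs. The number of internal vertices belonging to level $h$ is at most the number of pieces of level $h+1$. So the expected total length of all the copies is at most

$$28\left(\sum_{h=0}^{h^*-1}4w\eta2^{h+1}\frac{L}{2^h}+n\frac{L}{2^{h^*}}\right)=O(w\eta\log n)L.$$

Lemma 3 charges each copy three times at its own vertex, and three times at each of its $O(\log n)$ ancestors. The final sequence thus has expected cost $O(w\eta\log^2n)L$, and Corollary 1 completes the proof. □

## 6 Lower Bounds

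In this section, we show that a linear dependence on $w$ is unavoidable, and that the PD equations are essential. Both results come from one construction, in which a large supply of free nodes renders the IP equations ineffective.

### 6.1 A family of instances

Take a star with a centre, $m$ leaves and edges of length one. Call its vertices *sites*. Each node is located at a site, and costs are distances in the star. Nodes $1$ and $n$ are at the centre, and every site has $N$ free nodes. The remaining nodes, called *chain nodes*, form $w$ unrelated chains of $M\ge2$ nodes each. They are located at leaves, with consecutive nodes at different leaves.

Below, the constants in the $O(1/N)$ terms are polynomial in $m$, $M$ and $w$. We take $N$ sufficiently large, and a polynomial in these parameters suffices.

Define $x$ by giving:

- the value $1/N$ to the arcs from $1$ to the free nodes at the centre, and from those nodes to $n$;
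- the value $1/N$ to both arcs between a chain node and each free node at its site;
- the value $1/N^2$ to both arcs between each free node at the centre and each free node at a leaf;
- a common value, chosen to satisfy (1), to the arcs between the free nodes at any one site.

The last value is $(1-O(1/N))/(N-1)$. All other arcs have value zero, and $c^Tx=2m$.

**Base flows.** Let $p$ and $q$ be consecutive on a chain, allowing $p=1$ or $q=n$. Their *base flow* spreads one unit evenly from $p$ over the free nodes at its site, then over those at the centre, then over those at the site of $q$, and finally collects it at $q$. (A step from the centre to itself is skipped.) It equals $x$ on each arc that it uses. For a chain node $v$, start with $y^v$ equal to the sum of the base flows from $1$ to $v$.

For a free node $v$, spread one unit from $1$ over the free nodes at the centre and then, if $v$ is at a leaf, over those at its site. The other $N-1$ free nodes at that site now pass their flow to $v$, so as to saturate all remaining arcs $(z,v)$. They do so directly if $z$ is one of them. Otherwise, each sends $x_{zv}/(N-1)$ via $z$. Start with $y^v$ equal to this flow.

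In both cases, every node incomparable to $v$ has outflow $O(1/N)$.

**Circulations.** Put $\gamma(v)=k/M$ for the $k$th chain node of a chain, and $\gamma(v)=0$ for free nodes. We add circulations to $y^v$ so that

$$y^v(\delta^+(u))=\frac12+\frac{\gamma(v)-\gamma(u)}4\quad\text{for all }u\text{ incomparable to }v.\tag{12}$$

The right-hand side lies between $1/4$ and $3/4$, and (12) implies (6).

First, for each chain node $u$ incomparable to $v$, add equal amounts on the 2-cycles between $u$ and the free nodes at its site, other than $v$, until (12) holds. Each arc involved then carries at most $3/(4(N-1))\le1/N$.

After this, the free nodes at any one site, other than $v$, have a common outflow of $O(1/N)$, and the arcs between them are unused. Give those arcs a common value so that (12) holds. This value is at most $3/(4(N-2))$, which is below the value of $x$ there.

Along a chain, the right-hand side of (12) grows by $1/(4M)$ at each step, which outweighs the $O(1/N)$ terms. So the added circulations are non-decreasing along each chain.

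### 6.2 Two consequences

The first result uses the connection with common supersequences that was exploited in [8].

**Theorem 6** *For every $w\ge1$ and $0<\epsilon<1$, there is a symmetric metric instance of width $w$, with $n$ polynomial in $w$ and $1/\epsilon$, on which MCF4 has gap at least $w-\epsilon$.*

**Proof.** Let $k=\lceil2w^2/\epsilon\rceil$ and $m=M=k^2$. Two random permutations of the leaves have a common subsequence of length $r=4k$ with probability at most $\binom mr/r!\le(e^2m/r^2)^r\le2^{-r}$. By the union bound, there are $w$ permutations of which no two have such a subsequence. Let the chains visit the leaves in these orders.

The base flows along any one chain are arc-disjoint. So $y^v\le x$ for all $v$, and (5) holds with $y^1=0$ and $y^n=x$. By Proposition 1 and (6), the relaxation of MCF4 has value at most $2m$.

Now take any tour. A *visit* is a maximal run of consecutive nodes at one leaf. The cost of the tour is twice the number of visits. A visit contains at most one node of each chain, and two chains share fewer than $4k$ visits. Since $t-\binom t2\le1$ for all integers $t\ge0$, there are at least $wm-4k\binom w2$ visits. The gap is therefore at least $w-2w^2/k\ge w-\epsilon$. □

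**Theorem 7** *MCF2 has unbounded gap on symmetric metric instances with $w=1$, even when the IP equations are added.*

**Proof.** Take $m=2$, and let the single chain alternate between the two leaves. Every tour costs at least $2M$, whereas $c^Tx=4$.

Put $y^1=0$ and $f^{pq}=y^q-y^p$ for $(p,q)\in B^-$ with $q\ne n$. Put $f^{vn}=x-y^v$ for free $v$, and use the base flow from the last chain node to $n$. Each flow along the chain is one base flow plus circulations among free nodes, so it is at most $x$ and satisfies (2). The flows for the free nodes satisfy (2) by the argument in Proposition 1. Finally, (12) gives (4). So the gap is at least $M/2$. □

We remark that both theorems use many free nodes, which do not count towards $w$. The upper bounds, of course, remain valid if free nodes are counted.

Table 1 collects our bounds.

| model | lower bound | upper bound, symmetric | upper bound, asymmetric |
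|---|---|---|---|
| MCF2, MCF2 with (4) | unbounded | none | none |
| MCF3, MCF4 | $w$ | $2w+1$ | $O(\min\{w^3,\ w\log(w+1)\log^2n\})$ |

Table 1: Bounds on the supremum of the gap over metric instances of width $w$.

## 7 Conclusion

The PD and IP equations give comparable improvements in the experiments of [19], but their worst-case behaviour for metric costs is very different. The PD equations bound the gap by a polynomial in the width, and they lead to approximation algorithms for the asymmetric SOP with arbitrary precedences. The IP equations give no such bound on their own. For symmetric costs, adding them to MCF3 improves its worst-case gap by at most a constant factor.

The main question left open is the true growth of the gap of MCF3 for asymmetric costs, as a function of $w$ alone. We have shown only that it lies between $w$ and $O(w^3)$. It would also be worthwhile to find the best constant in the symmetric case, and to test the rounding algorithms as heuristics within branch-and-cut.
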